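# On Random Subsampling of Gaussian Process Regression with a Learned Metric: A Projection-Based Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayashi, Imaizumi and Yoshida proved that Gaussian process regression on a random subsample approximates the full predictive distribution for one fixed kernel. We determine how large the subsample must be when the kernel is tuned. With inputs in $\mathbb R^p$ and regularization $\lambda$, every algorithm needs $\Omega(p/(\lambda\epsilon^2))$ data points for accuracy $\epsilon$, already with one length scale per coordinate. Up to logarithms, a random subsample of this size is accurate simultaneously for all Mahalanobis metrics and all mixtures of the resulting Gaussian kernels. If only generalization is required, the sample size for the Gaussian kernel with a learned metric is $\tilde\Theta(p/\sqrt\lambda+1/\lambda)$. For every other Gaussian scale mixture, including the Matérn kernels, it is $\tilde\Theta(\min\{p/\lambda,p^2\}+1/\lambda)$.

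## 1 Introduction

Gaussian process regression (GPR) returns a prediction together with its uncertainty, at a cost cubic in the number $n$ of observations. This cost is paid repeatedly when the kernel is tuned. Automatic relevance determination (ARD) tunes one length scale for each of the $p$ coordinates. Feature-learning methods tune a full metric, which has $p(p+1)/2$ parameters [12].

The cheapest remedy is to keep only $s$ random observations. Hayashi, Imaizumi and Yoshida [6] analyzed this method with the noise variance rescaled from $n\lambda$ to $s\lambda$. For a fixed kernel and $\lambda=\Theta(1)$, they bounded the errors of the predictive mean and variance by $O(\log^{-1/4}s)$. They also analyzed subsampled cross-validation (CV) between two candidates.

For a fixed kernel, standard concentration gives the dimension-free rate $s^{-1/2}$ [5, 16]. Tuning requires more, because one subsample must serve a continuum of kernels. The distribution-free bounds for that problem count kernel parameters, and so charge $p^2$ for a full metric [17, 22].

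We show how far the guarantees of [6] extend in this direction.

- They cannot remain dimension-free. For ARD kernels, no algorithm that reads $s$ observations beats the error $\sqrt{p/(\lambda s)}$ (Theorem 3.2).
- Subsampling attains this error, up to logarithms, for all mixtures of anisotropic Gaussian kernels at once (Theorem 3.1). For $\lambda=\Theta(1)$ the two bounds match up to a constant. The same holds for hyperparameter selection (Theorem 7.1).
- For generalization, a full metric in the Gaussian kernel costs $p/\sqrt\lambda$ observations. Among scale mixtures, only the Gaussian behaves this way (Theorem 3.3).

The upper bounds replace a full-rank metric by random projections. We first write every Gaussian kernel exactly as a bounded signed average of indicators of rank-five ellipsoids. We then show that a function of norm $B$ in a Gaussian kernel space can be simulated, after clipping, with about $B$ linear features. A plain Johnson–Lindenstrauss projection would use $B^2$.

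## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $C,c$ for positive absolute constants that may change between occurrences. The symbols $\tilde O,\tilde\Theta$ hide logarithmic factors. Throughout, $0<\lambda\le1$ and $s\ge3$. The function $\bar f$ is $f$ clipped to $[-1,1]$, and $\xi$ is a vector of independent uniform signs.

### 2.1 Gaussian Process Regression

The data are rows $(x_i,y_i)\in\mathbb R^p\times[-1,1]$, $i\in[n]$. Averages over all rows and over a subset $S$ are denoted by $P$ and $P_S$, and $\|f\|_P^2=Pf^2$. For a kernel $k$ with reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|_k$, put

$$\|f\|_{k,\lambda}^2=Pf^2+\lambda\|f\|_k^2 .$$

With noise variance $n\lambda$, the predictive mean $\mu_k$ is the minimizer in

$$J(k)=\min_f\ \{P(y-f)^2+\lambda\|f\|_k^2\}=\lambda\, y^\top(K+n\lambda I)^{-1}y,$$

where $K$ is the kernel matrix. The predictive variance is

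$$\sigma_k^2(x)=\lambda\sup_{f\ne0}f(x)^2/\|f\|_{k,\lambda}^2. \tag{1}$$

Let $S$ be a uniformly random set of $s$ rows. Replacing $P$ by $P_S$ defines $\tilde\mu_k,\tilde\sigma_k^2,\tilde J(k)$. The first two are the output of Algorithm 2 of [6]. As in that paper, $\|y\|_\phi$ is the least RKHS norm of an interpolant of the data.

Let $\mathcal K_p$ be the family of all kernels

$$k(x,x')=\mathbb E_A\exp\bigl(-\|A(x-x')\|^2/2\bigr),$$

where $A$ is a random matrix with an arbitrary distribution. This family is closed under products and convex combinations.

A *profile* is a function $\kappa(\rho)=\int e^{-t\rho/2}\,d\pi(t)$, where $\pi\neq\delta_0$ is a probability measure on $[0,\infty)$. It defines the family $\mathcal K^\kappa\subset\mathcal K_p$ of kernels $\kappa(\|A(x-x')\|^2)$, with $A$ arbitrary. The profile is *Gaussian* if $\pi$ is a point mass. The Laplace, Matérn and rational quadratic kernels have non-Gaussian profiles.

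### 2.2 Complexity of Function Classes

For a class $\mathcal G$, let

$$\mathfrak R_s(\mathcal G)=\sup_{z_1,\dots,z_s}\mathbb E\sup_{g\in\mathcal G}\Bigl|\frac1s\sum_i\xi_ig(z_i)\Bigr|.$$

Covering numbers on $s$ given points are denoted by $N_2$ for the root-mean-square distance and by $N_\infty$ for the maximum distance.

We use symmetrization, contraction, Sudakov's inequality and the Johnson–Lindenstrauss (JL) lemma as in [20]. By the vector form of Hoeffding's comparison [7], bounds on $\mathbb E\sup_g|(P_S-P)g|$ for independent sampling also hold without replacement. We also need the following results.

- **(F1)** [21] A list of $m\ge v$ quadratic polynomials in $v$ variables has at most $(Cm/v)^v$ sign patterns.
- **(F2)** [20] A class of sets of VC dimension $v$ has $\log N_2(\epsilon)\le Cv\log(2/\epsilon)$ for $\epsilon\le1$.
- **(F3)** (Dudley [20]) If $0\in\mathcal G$, its Rademacher average is at most $C\bigl(\alpha+s^{-1/2}\int_\alpha^\infty\sqrt{\log N_2(\epsilon)}\,d\epsilon\bigr)$ for every $\alpha>0$.
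- **(F4)** [2] A set $\mathcal M\ni0$ of symmetric matrices with zero diagonal satisfies $\mathbb E\sup_{M\in\mathcal M}|\xi^\top M\xi|\le C\int_0^\infty\log N(\mathcal M,\|\cdot\|_F,t)\,dt$.
- **(F5)** [1] A class bounded by $1$, with fat-shattering dimension $v$ at scale $\gamma/4$, has $\log N_\infty(\gamma)\le C(1+v)\log^2(2s/\gamma)$ for $\gamma\le1$.
- **(F6)** [17] For a family of kernels bounded by $1$ with pseudo-dimension $v$, the union of the unit RKHS balls has $\log N_\infty(\gamma)\le C(v+\gamma^{-2})\log^2(2s/\gamma)$ for $\gamma\le1$.

## 3 Gaussian Process Regression with a Learned Metric

A subsample can be asked to reproduce the full-data predictive distribution for every candidate kernel. It can also be asked only to yield one predictor with small loss. We treat the two requirements in turn. Neither result assumes any bound on the inputs or the length scales.

### 3.1 Subsampled Predictive Distribution

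**Theorem 3.1.** *Let $0<\epsilon<1$ and*

$$s\ \ge\ C\,\frac{p}{\lambda\epsilon^2}\,\min\{\lambda^{-1},\log^4s\}. \tag{2}$$

*With probability at least $0.99$, for all $k\in\mathcal K_p$ and all $x^*\in\mathbb R^p$,*

$$|\tilde\sigma_k^2(x^*)-\sigma_k^2(x^*)|\le\epsilon\,\sigma_k^2(x^*),\qquad \|\tilde\mu_k-\mu_k\|_P\le\epsilon,\qquad |\tilde\mu_k(x^*)-\mu_k(x^*)|\le\epsilon\|y\|_\phi .$$

In particular, the kernel may be chosen after the subsample has been seen.

ARD has $p$ parameters, and a single kernel has at most $1/\lambda$ degrees of freedom. One might therefore expect $p+1/\lambda$ in place of $p/\lambda$. The product is necessary.

**Theorem 3.2.** *Let $p\ge3$. There are a finite family $\Theta$ of Gaussian ARD kernels, a point $x^*$, and, for all large $n$, a random data set with the following property. Suppose an algorithm reads at most $s$ rows, possibly adaptively, and outputs estimates $\hat\sigma^2_k,\hat\mu_k$ for $k\in\Theta$. Then each of*

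$$\max_{k\in\Theta}|\hat\sigma_k^2-\sigma_k^2(x^*)|\qquad\text{and}\qquad\max_{k\in\Theta}\|\hat\mu_k-\mu_k\|_P$$

*is at least $c\min\{1,\sqrt{p/(\lambda s)}\}$ with probability at least $1/10$.*

Both theorems are proved in Section 5.

### 3.2 Generalization Error

Now fix a profile $\kappa$ and learn the metric from the subsample. Let $\hat k$ minimize $\tilde J$ over $\mathcal K^\kappa$ to within $1/s$. Define

$$d_\kappa=\begin{cases}p/\sqrt\lambda+1/\lambda&\text{if $\kappa$ is Gaussian},\\ \min\{p/\lambda,\ p^2\}+1/\lambda&\text{otherwise.}\end{cases}$$

**Theorem 3.3.** *Let $p\ge2$ and $J^*=\inf_{k\in\mathcal K^\kappa}J(k)$.*

*(a) For every data set, $\ \mathbb E\,P(y-\overline{\tilde\mu_{\hat k}})^2\le J^*+C\sqrt{d_\kappa/s}\,\log^Cs$.*

*(b) There is $c_\kappa>0$ such that the following holds if $\lambda\le c_\kappa$ and $s\le c_\kappa d_\kappa$. For every algorithm that reads $s$ rows and outputs a function $\hat f$, some data set has $\mathbb E\,P(y-\hat f)^2\ge J^*+1/2$.*

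Thus $\tilde\Theta(d_\kappa)$ rows are necessary and sufficient for a small constant excess loss. At $\lambda=1/p$, this is $p^{3/2}$ for the Gaussian kernel and $p^2$ for every Matérn kernel. The proof is in Section 6.

## 4 Related Work

| Task | Kernel family | By parameter counting | This paper |
|---|---|---|---|
| Approximation | Gaussian ARD | $\tilde O(p/(\lambda\epsilon^2))$ | $\Omega(p/(\lambda\epsilon^2))$ |
| Approximation | Gaussian, full metric | $\tilde O(p^2/(\lambda\epsilon^2))$ | $\tilde\Theta(p/(\lambda\epsilon^2))$, also for all of $\mathcal K_p$ |
| Generalization | Gaussian, full metric | $\tilde O(p^2+1/\lambda)$ | $\tilde\Theta(p/\sqrt\lambda+1/\lambda)$ |
| Generalization | Other profile, full metric | $\tilde O(p^2+1/\lambda)$ | $\tilde\Theta(\min\{p/\lambda,p^2\}+1/\lambda)$ |

*Table 1: Subsample sizes. The third column is what the complexity bounds of [17, 22] give when inserted into our proofs.*

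### 4.1 Approximation Analysis

The graphon analysis of [6] covers any one bounded kernel. Faster rates for one kernel follow from the operator methods of [5, 16]. Recent analyses of subsampling [4, 19] also fix the kernel or the feature map.

Ying and Zhou [23] proved uniform convergence for Gaussian kernels with flexible variances. Ying and Campbell [22] bounded the complexity of a union of RKHS balls by a Rademacher chaos, and bounded that chaos by the pseudo-dimension. For a full metric this gives $p/\sqrt s$.

Lemma 5.1 uses their reduction and obtains $\sqrt{p/s}$. The additional step is to write the kernel as an average of five-dimensional kernels. Such averages go back to Schoenberg [15] and to Matheron's turning bands [10], and random Fourier features [13] are the one-dimensional case. The localization in Lemma 5.2 follows [14, 18].

### 4.2 Generalization Analysis

The closest work is that of Srebro and Ben-David [17]. For classification at margin $\gamma$ with a learned Gaussian covariance, their complexity term is $\tilde O(p^2+\gamma^{-2})$. We know of no later improvement that leaves the inputs and the metric unrestricted. Fourier arguments in the style of [3] depend on their norms.

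Lemma 6.1 with $B=1/\gamma$ replaces this term by $\tilde O(p/\gamma+\gamma^{-2})$ for classifiers without an offset. Its proof combines low-diameter decompositions [9] with independent sketches of tensor factors [8]. The idea of treating a leading subspace exactly and sketching the remainder is familiar from Hutch++ [11].

## 5 Prediction

### 5.1 Upper Bound

Let $\mathcal F_p$ be the union of the unit RKHS balls of all kernels in $\mathcal K_p$.

**Lemma 5.1.** $\mathfrak R_s(\mathcal F_p)\le C\sqrt{p/s}$ *for every $s\geq 1$.*

*Proof.* Let $\theta$ be uniform on the unit sphere of $\mathbb R^5$. Its first coordinate has density $\frac34(1-u^2)$, so

$$\Omega(t):=\mathbb E\cos(t\theta_1)=3(\sin t-t\cos t)/t^3 .$$

This function is smooth and tends to $0$, and $\Omega'(t)=O(t^{-2})$. Hence $\int_0^\infty|\Omega'|<\infty$.

Only $A^\top A$ matters, so take $A$ to be $p\times p$. Let $G$ be a $5\times p$ standard Gaussian matrix. For each $\theta$, the vector $G^\top\theta$ is standard Gaussian. Therefore

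$$e^{-\|z\|^2/2}=\mathbb E\cos\langle\theta,Gz\rangle=\mathbb E\,\Omega(\|Gz\|)=-\,\mathbb E\int_0^\infty\mathbf 1[\|Gz\|\le t]\,\Omega'(t)\,dt .$$

For $U\in\mathbb R^{5\times p}$, put $M^U_{ij}=\mathbf 1[\|U(x_i-x_j)\|\le1]$. Apply the identity to $z=A(x_i-x_j)$, with $U=GA/t$. For any points $x_1,\dots,x_s$ we obtain

$$\sup_{f\in\mathcal F_p}\Bigl(\sum_i\xi_if(x_i)\Bigr)^2=\sup_{k\in\mathcal K_p}\xi^\top K\xi\le C\sup_U|\xi^\top M^U\xi| .$$

Each entry of $M^U$ is decided by a quadratic polynomial in $5p$ variables. By (F1), these matrices have VC dimension $O(p)$ as subsets of $[s]^2$. By (F2), their Frobenius entropy at radius $\epsilon s$ is at most $Cp\log(2/\epsilon)$.

Separating the diagonal and applying (F4) gives $\mathbb E\sup_U|\xi^\top M^U\xi|\le Cps$. Jensen's inequality finishes the proof. ∎

The approximation errors are all controlled by one random variable. Let

$$\mathcal U_k=\{f(x)+ty:\ \|f\|_{k,\lambda}\le1,\ |t|\le1\},\qquad Z_S=\sup_{k\in\mathcal K_p}\sup_{u\in\mathcal U_k}|(P_S-P)u^2| .$$

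**Lemma 5.2.** *With $\eta^2=p\log^4s/(\lambda s)$, we have $\mathbb EZ_S\le C\min\{\lambda^{-1}\sqrt{p/s},\ \eta+\eta^2\}$.*

*Proof of Theorem 3.1.* By (2), Lemma 5.2 and Markov's inequality, $Z:=Z_S\le\epsilon/4$ with probability at least $0.99$. Assume this and fix $k$.

The subsampled version of $\|f\|_{k,\lambda}^2$ is within a factor $1\pm Z$ of the original. Hence (1) gives

$$|\tilde\sigma_k^2-\sigma_k^2|\le2Z\sigma_k^2 .\tag{3}$$

Let $h=\tilde\mu_k-\mu_k$. The normal equation for $\mu_k$ is $\langle\mu_k,f\rangle_{k,\lambda}=P[yf]$ for all $f$. It implies $\|\mu_k\|_{k,\lambda}\le1$, so $y-\mu_k\in\mathcal U_k$. Subtracting it from the normal equation for $\tilde\mu_k$ gives

$$\tfrac12\|h\|_{k,\lambda}^2\le P_Sh^2+\lambda\|h\|_k^2=(P_S-P)[(y-\mu_k)h]. \tag{4}$$

The set $\mathcal U_k$ is convex and symmetric. By polarization, $|(P_S-P)[uv]|\le2Z$ for $u,v\in\mathcal U_k$. Thus

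$$\|h\|_P\le\|h\|_{k,\lambda}\le4Z. \tag{5}$$

Finally, suppose $g$ interpolates the data. The normal equation gives $\|g-\mu_k\|^2_{k,\lambda}=\lambda\langle g,g-\mu_k\rangle_k$, so $\|g-\mu_k\|_{k,\lambda}\le\sqrt\lambda\|g\|_k$. Using this in (4) yields $\|h\|_{k,\lambda}\le4Z\sqrt\lambda\|g\|_k$. Therefore $|h(x^*)|\le\|h\|_k\le4Z\|g\|_k$. ∎

### 5.2 Lower Bound

In the example, rare rows of total mass $\Theta(\lambda)$ affect the fit on all other rows. The length scales decide which rare rows take part.

Let

$$m=\lfloor(p-1)/2\rfloor,\qquad a=\sqrt{\lambda/32},\qquad q=1-\lambda/8,\qquad\delta=\tfrac12\min\{1,\sqrt{m/(\lambda s)}\}.$$

Inputs have a first coordinate and $2m$ further coordinates, indexed by $(j,b)\in[m]\times\{\pm1\}$. Any leftover coordinate is zero. For $\omega\in\{\pm1\}^m$, a row from the distribution $P_\omega$ is generated by drawing a uniform sign $\varsigma$ and setting

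$$(x,y)=\begin{cases}((\varsigma a,0),\ \varsigma)&\text{with probability }q,\\ ((\varsigma,e_{j,b}),\ 0)&\text{with probability }\frac{\lambda}{16m}(1+\delta b\,\omega_j),\text{ for each }(j,b).\end{cases}$$

For $\tau\in\{\pm1\}^m$, the kernel $k_\tau$ has length scale $1$ in the first coordinate, $T$ in the coordinates $(j,\tau_j)$, and $1/T$ in the coordinates $(j,-\tau_j)$. Let $\Theta=\{k_\tau\}$ and $x^*=(1,0)$.

Consider the limit $T=\infty$ with $P=P_\omega$. Rows of type $(j,-\tau_j)$ form separate blocks of the kernel matrix, on which both label and prediction are zero. What remains is a one-dimensional problem with mass $q$ on $\pm a$ and mass

$$w(\tau)=\frac\lambda{16}\Bigl(1+\frac{\delta\langle\tau,\omega\rangle}m\Bigr)$$

on $\pm1$. Write $\mathrm{EL}(k)=P(y-\mu_k)^2$.

**Lemma 5.3.** *In this limit, $-\sigma^2_{k_\tau}(x^*)$, $-\mu_{k_\tau}(a,0)$ and $\mathrm{EL}(k_\tau)$ are functions of $w$ alone. Each has derivative at least $c/\lambda$ on $[0,\lambda/8]$.*

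*Proof of Theorem 3.2.* We use Assouad's method. Draw $\omega$ uniformly, and then draw $n$ independent rows from $P_\omega$. Whichever rows the algorithm reads, it sees at most $s$ independent samples.

Flipping $\omega_j$ changes $P_\omega$ by at most $\lambda\delta^2/m$ in $\chi^2$ divergence. The Kullback–Leibler divergence for $s$ samples is therefore at most $1/4$. By Pinsker's inequality, every $\hat\tau$ computed by the algorithm has $\Pr(\hat\tau_j=\omega_j)\ge1/4$ for each $j$.

It follows that, with probability at least $1/7$, at least $m/8$ coordinates agree. In that case

$$w(\hat\tau)-w(-\omega)\ge\lambda\delta/64 .$$

Each quantity in Lemma 5.3 is then larger at $\hat\tau$ than at $-\omega$ by at least $c\delta$.

These quantities are continuous in the kernel values and the masses on the finite support. There are finitely many pairs $(\tau,\omega)$. So for large finite $T$ and all large $n$, the gap $c\delta/2$ persists with probability at least $1/10$.

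Let $\hat\tau$ maximize $\hat\sigma^2_{k_\tau}$. On the event above, one of the estimates at $\hat\tau$ and $-\omega$ is wrong by at least $c\delta/4$. For the mean, let $\hat\tau$ maximize $\hat\mu_{k_\tau}(a,0)$ instead. The point $(a,0)$ has mass tending to $q/2\ge7/16$, so its error bounds the $\|\cdot\|_P$ error from below up to a constant. ∎

## 6 Generalization

Let $\mathcal G_B^\kappa=\{\bar f:\|f\|_k\le B\text{ for some }k\in\mathcal K^\kappa\}$. Theorem 3.3 rests on an entropy bound and a family of examples, both proved in Appendix B.

**Lemma 6.1.** *Let $\kappa$ be Gaussian and $p,B,1/\epsilon\in[1,s]$. On any $s$ points,*

$$\log N_2(\mathcal G_B^\kappa,\epsilon)\le C\Bigl(\frac p{\epsilon^2}+\frac{pB}\epsilon+\frac{B^2}{\epsilon^2}\Bigr)\log^Cs .$$

**Lemma 6.2.** *For each profile there is $c'_\kappa>0$ with the following property. If $p\ge2$ and $\lambda\le c'_\kappa$, there are $n\ge c'_\kappa d_\kappa$ inputs such that $\mathbb EJ^*\le0.2$ when the labels are independent uniform signs.*

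*Proof of Theorem 3.3.* (a) We may assume $d_\kappa\le s$. Let $B=\lambda^{-1/2}$. We claim that

$$\mathfrak R_s(\mathcal G_B^\kappa)\le C\sqrt{d_\kappa/s}\,\log^Cs.\tag{6}$$

For a Gaussian profile, this follows from Lemma 6.1 and (F3) with $\alpha=1/s$.

For any profile, Lemma 5.1 and contraction give the bound $CB\sqrt{p/s}$. Moreover, $k(x,x')$ is a monotone function of a linear form in $A^\top A$, so $\mathcal K^\kappa$ has pseudo-dimension $O(p^2)$. Then (F6) and (F3) give $C\sqrt{(p^2+B^2)/s}\,\log^Cs$. The smaller of these two bounds proves (6).

Since $\lambda\|\tilde\mu_k\|_k^2\le\tilde J(k)\le1$, the clipped predictor lies in $\mathcal G^\kappa_B$. Its loss on the subsample is at most $\tilde J(\hat k)$, and $\mathbb E\tilde J(\hat k)\le J^*+1/s$. The squared loss is $4$-Lipschitz on $[-1,1]$, so symmetrization, contraction and (6) prove (a).

(b) Use Lemma 6.2, and choose $c_\kappa$ so that $s\le n/10$. Given everything the algorithm has seen, the unread labels are uniform signs. Hence $\mathbb E\,P(y-\hat f)^2\ge0.9$, whereas $\mathbb EJ^*\le0.2$. Some labeling has the stated gap. ∎

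## 7 Application to Hyperparameter Selection

Theorem 7.1 of [6] compares two candidates by CV. We now allow any set of candidates in $\mathcal K_p$. Let $V$ be a uniformly random set of $s$ rows outside $S$, and put $\mathrm{CV}(k)=P_V(y-\tilde\mu_k)^2$.

The target is $\mathrm{EL}(k)=P(y-\mu_k)^2$. For independent rows and $n\to\infty$, this becomes the expected loss of [6] plus a noise term that does not depend on $k$.

The same argument covers the marginal likelihood, which [6] left open. Put

$$\mathrm{ML}(k)=J(k)+\lambda\log\det\bigl(I+K/(n\lambda)\bigr).$$

This is $2\lambda$ times the negative log marginal likelihood, up to a term independent of $k$. Let $\widetilde{\mathrm{ML}}$ be the same expression for the subsample, with $s$ in place of $n$.

**Theorem 7.1.** *(a) Under (2), with probability at least $0.98$, all $k\in\mathcal K_p$ satisfy*

$$|\mathrm{CV}(k)-\mathrm{EL}(k)|\le\epsilon,\qquad|\widetilde{\mathrm{ML}}(k)-\mathrm{ML}(k)|\le\epsilon .$$

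*Hence minimizing either subsampled criterion over any candidate set is $2\epsilon$-optimal for its full-data counterpart.*

*(b) In the setting of Theorem 3.2, suppose an algorithm reads $s$ rows and selects $\hat k\in\Theta$. With probability at least $1/10$,*

$$\mathrm{EL}(\hat k)-\min_\Theta\mathrm{EL}\ge c\min\{1,\sqrt{p/(\lambda s)}\}.$$

*Proof.* The proof of Theorem 3.2 established (b).

For (a), Lemma 5.2 gives $Z:=\max\{Z_S,Z_V\}\le\epsilon/25$ with probability at least $0.98$. By (5), $y-\tilde\mu_k\in3\,\mathcal U_k$. Also $\|y-\mu_k\|_P\le1$. Therefore

$$|\mathrm{CV}(k)-\mathrm{EL}(k)|\le9Z+4Z(2+4Z)\le25Z .$$

Evaluating each regularized objective at the minimizer of the other gives $|\tilde J(k)-J(k)|\le9Z$.

It remains to compare the determinants. Let $\Sigma=P[k(x,\cdot)\otimes k(x,\cdot)]$. The determinant term is $\lambda\log\det(I+\Sigma/\lambda)$, a concave function of $\Sigma$. By the tangent inequalities at both endpoints, its change under subsampling lies between $(P_S-P)\tilde\sigma_k^2$ and $(P_S-P)\sigma_k^2$. By (3), these two numbers differ by at most $4Z$.

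Let $(c_j,e_j)$ be the eigenpairs of $\Sigma$, and put $f_j=\sqrt{c_j/(c_j+\lambda)}\,e_j$. Then $\sigma_k^2=1-\sum_jf_j^2$ and $\|f_j\|_{k,\lambda}^2=c_j$. Hence $|(P_S-P)\sigma_k^2|\le Z\sum_jc_j=Z$. The total error is at most $14Z$. ∎

## 8 Discussion

The number of kernel parameters does not determine the size of the subsample. Reproducing the full predictive distribution costs the same, up to logarithms, for ARD as for all of $\mathcal K_p$. For generalization, families with identical parameters can have different costs.

Theorem 3.1 does not extend to all stationary kernels, even for $p=1$. Take rationally independent inputs and the kernels $\cos(\theta(x-x'))$. By Kronecker's theorem, for any $S$ there is a $\theta$ that puts $\theta x_i$ arbitrarily close, modulo $2\pi$, to $0$ on $S$ and to $\pi/2$ off $S$. At an unsampled input, the subsampled variance then approaches $1$. The full variance approaches $\lambda/(\lambda+1-s/n)$, which is at most $2/3$ whenever $s\le n/2$.

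We have not determined the logarithmic factors for small $\lambda$. Theorem 3.3 is shown to be tight only at constant excess loss. All of our results concern sample size, and none gives an efficient way to optimize over metrics.

# Appendix

## A Proofs of Section 5

### A.1 Proof of Lemma 5.2

Let $\mathcal G=\frac{\sqrt\lambda}2\bigcup_k\mathcal U_k$ and

$$X=\sup_{g\in\mathcal G}|(P_S-P)g^2|=\lambda Z_S/4.$$

Every $g\in\mathcal G$ satisfies $|g|\le1$ and $Pg^2\le\lambda$. By Lemma 5.1, $\mathfrak R_m(\mathcal G)\le C\sqrt{p/m}$ for all $m$. We may assume independent sampling. Symmetrization and contraction give $\mathbb EX\le C\sqrt{p/s}$, which is the first bound.

If $m$ points are shattered at scale $\gamma$, then $\mathfrak R_m(\mathcal G)\ge\gamma$, so $m\le Cp/\gamma^2$. By (F5),

$$\log N_\infty(\gamma)\le Cp\gamma^{-2}\log^2s\qquad(1/s\le\gamma\le1).$$

On the sample,

$$\|g^2-h^2\|_{P_S}\le2\sqrt{\lambda+X}\,\max_{S}|g-h| .$$

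Symmetrization, (F3) and Jensen's inequality now give

$$\mathbb EX\le C\sqrt{\lambda+\mathbb EX}\,\sqrt{p/s}\,\log^2s .$$

Solving this inequality yields $\mathbb EX\le C\lambda(\eta+\eta^2)$. ∎

### A.2 Proof of Lemma 5.3

Let $\phi_t$ be the feature map of $e^{-(t-t')^2/2}$, and put

$$u=(\phi_a-\phi_{-a})/2,\qquad v=(\phi_1-\phi_{-1})/2.$$

Then

$$\|u\|^2=\frac{1-e^{-2a^2}}2\in[0.9a^2,a^2],\qquad\|v\|^2=\frac{1-e^{-2}}2,\qquad\langle u,v\rangle=e^{-(1+a^2)/2}\sinh a\ge0.9\|u\|\|v\| .$$

The covariance operator preserves the subspaces of even and odd functions. On the odd subspace, its regularized version is

$$M=\lambda I+q\,u\otimes u+w\,v\otimes v,$$

and the predictive mean is $\mu=qM^{-1}u$.

For $w\le\lambda/8$ we have $I\preceq M/\lambda\preceq1.1I$. Consequently, for $j=1,2$,

$$\beta_j:=\langle v,M^{-j}u\rangle\ge0.7\lambda^{-j}\|u\|\|v\|\ge c\lambda^{1/2-j}.$$

**Mean.** We have $\partial_w\mu=-q\beta_1M^{-1}v$. Hence $-\partial_w\mu(a)=q\beta_1^2\ge c/\lambda$.

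**Loss.** Write $\mathrm{EL}=J-\lambda\|\mu\|^2$. The envelope theorem gives $\partial_wJ=\mu(1)^2=q^2\beta_1^2$. Thus

$$\partial_w\mathrm{EL}=q^2\beta_1^2+2\lambda q^2\beta_1\beta_2\ge c/\lambda.$$

**Variance.** The variance at $1$ is $\lambda\langle v,M^{-1}v\rangle$ plus an even-part term that is nonincreasing in $w$. Hence

$$-\partial_w\sigma^2(1)\ge\lambda\langle v,M^{-1}v\rangle^2\ge c/\lambda.\qquad∎$$

## B Proofs of Section 6

### B.1 Proof of Lemma 6.1

We may assume that $s$ exceeds an absolute constant, and it suffices to construct a cover of radius $O(\epsilon)$. Fix a $p\times p$ matrix $A$ and a function $f$ of norm at most $B$ for the kernel $e^{-\|A(x-x')\|^2/2}$.

**Step 1: clustering.** By JL, there is a matrix $U$ with $O(\log s)$ rows such that $\|U(x_i-x_j)\|$ is within a factor $2$ of $\|A(x_i-x_j)\|$ for all $i,j$. Join $i$ and $j$ when $\|U(x_i-x_j)\|\le\log s$. By (F1), only $\exp(O(p\log^2s))$ graphs arise as $A$ varies.

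Partition each graph by the following fixed rule. Among the available vertices, grow a ball until the next layer would at most double its size. Make that ball a cluster, and postpone the next layer to the next round. Repeat until no vertex is available, and then begin the next round.

Each round clusters at least half of the remaining vertices, so there are $L\le1+\log_2s$ rounds. Clusters have graph radius at most $\log_2s$, and clusters of the same round are nonadjacent.

Let $c(i)$ be the center of the cluster containing $i$, and put

$$v_i=x_i-x_{c(i)},\qquad z_i=Av_i,\qquad w_i=e^{-\|z_i\|^2/2}.$$

Then $\|z_i\|\le R:=2\log s\,\log_2s$.

Let $K^0$ retain only the entries of $K$ within clusters. A positive semidefinite matrix with $L$ diagonal blocks is at most $L$ times its block-diagonal part. Nonadjacent vertices have $K_{ij}\le s^{-11}$. Taking one block per round, we obtain

$$K\preceq L(K^0+s^{-10}I).$$

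Thus the vector $(f(x_i))_i$ is within $\sqrt LBs^{-5}$ of a vector whose RKHS norm for $K^0$ is at most $\sqrt LB$.

Within a cluster, $K^0$ has the feature map $w_i\bigl(z_i^{\otimes\ell}/\sqrt{\ell!}\bigr)_{\ell\ge0}$. The degrees above $D=\lceil3R^2\rceil$ have squared norm at most $2^{-D}e^{R^2}\le s^{-10}$. Hence there are symmetric tensors $T_{c,\ell}$ such that

$$\Bigl|f(x_i)-w_i\sum_{\ell=0}^D\frac{\langle T_{c(i),\ell},z_i^{\otimes\ell}\rangle}{\sqrt{\ell!}}\Bigr|\le\epsilon,\qquad\sum_{c,\ell}\|T_{c,\ell}\|^2\le LB^2 .\tag{7}$$

**Step 2: a sketch with error proportional to $1/r$.** Let $r=\lceil D^2\sqrt LB/\epsilon\rceil$. For $\ell\ge1$, regard $T_{c,\ell}$ as a $p\times p^{\ell-1}$ matrix. Let $W$ be spanned by the top $\min\{r,p\}$ eigenvectors of $\sum_{c,\ell\ge1}T_{c,\ell}T_{c,\ell}^\top$, and let $\Pi$ project onto $W^\perp$. This sum has trace at most $LB^2$, so

$$\|\Pi T_{c,\ell}\|_{\rm op}^2\le LB^2/r.\tag{8}$$

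Take independent $r\times p$ matrices $G_1,\dots,G_D$ with independent $\mathcal N(0,1/r)$ entries. Let $H_t$ stack an orthonormal basis of $W$, written as rows, on top of $G_t\Pi$. Then $H_t$ has at most $2r$ rows, and $\mathbb EH_t^\top H_t=I$.

For fixed $z$, the vectors $\zeta_t=H_t^\top H_tz-z$ are independent and centered, with

$$\mathbb E\zeta_t\zeta_t^\top=\frac{\|\Pi z\|^2\Pi+\Pi zz^\top\Pi}r\preceq\frac{2\|z\|^2}r\Pi .$$

Expand $\bigotimes_{t\le\ell}(z+\zeta_t)$. Terms with different sets of $\zeta$ factors are uncorrelated. We bound the terms with one such factor by (8), and the remaining terms by (7):

$$\operatorname{Var}\Bigl\langle T_{c,\ell},\bigotimes_{t\le\ell}H_t^\top H_tz\Bigr\rangle\le\|z\|^{2\ell}LB^2\Bigl(\frac{2\ell}{r^2}+\sum_{j\ge2}\binom\ell j\frac{2^j}{r^j}\Bigr)\le\frac{6D^2LB^2}{r^2}\|z\|^{2\ell}.\tag{9}$$

Define

$$\psi_i=w_i\,e_{c(i)}\otimes\Bigl(\frac{H_1z_i\otimes\cdots\otimes H_\ell z_i}{\sqrt{\ell!}}\Bigr)_{\ell\le D},\qquad\tilde T=\bigl((H_1\otimes\cdots\otimes H_\ell)T_{c,\ell}\bigr)_{c,\ell}.$$

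The expectation of $\langle\tilde T,\psi_i\rangle$ is the approximant in (7). By Cauchy–Schwarz, $\sum_{\ell=1}^Dw_i\|z_i\|^\ell/\sqrt{\ell!}\le\sqrt D$. So (9) bounds the standard deviation of $\langle\tilde T,\psi_i\rangle$ by $\sqrt{6L}\,BD^{3/2}/r\le\epsilon$.

Also, $\mathbb E\|\tilde T\|^2\le LB^2$ and $\mathbb E\|\psi_i\|^2\le1$. Four applications of Markov's inequality give a realization with

$$\frac1s\sum_i\bigl(f(x_i)-\langle\tilde T,\psi_i\rangle\bigr)^2\le10\epsilon^2,\qquad\|\tilde T\|^2\le5LB^2,$$

$$\frac1s\sum_i\|\psi_i\|^2\le5,\qquad\sum_{i,t}\|H_tz_i\|^2\le5sDR^2\le s^2 .$$

**Step 3: the Gaussian factor.** The weights $w_i$ still depend on all of $A$. By JL, some matrix $U'$ with $O(R^4\epsilon^{-2}\log s)$ rows satisfies

$$\bigl|\|U'v_i\|^2-\|z_i\|^2\bigr|\le\epsilon\qquad\text{for all }i.$$

Replace $w_i$ by $e^{-\|U'v_i\|^2/2}$ in $\psi_i$. This multiplies $\langle\tilde T,\psi_i\rangle$ by a factor in $[e^{-\epsilon/2},e^{\epsilon/2}]$. Its clipped value therefore changes by at most $\epsilon$, however large $B$ is. This is the step that uses the Gaussian profile: with several scales there is no common factor $w_i$.

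**Step 4: counting.** Given the graph, the array $(\psi_i)$ is determined by the rows of $U',H_1A,\dots,H_DA$. There are at most $(B/\epsilon+\epsilon^{-2})\log^Cs$ such rows.

A row $b$ enters only through the vector $(\langle b,v_i\rangle)_i$. This vector lies in $[-s,s]^s$ and in a subspace of dimension at most $p$ that depends only on the graph. Round it to a net of this set with maximum-norm radius $s^{-CD}$ and size $\exp(O(pD\log s))$.

On this range each $\psi_i$ is $s^{O(D)}$-Lipschitz. For large $C$, rounding moves it by at most $s^{-3}$, and hence moves $\langle\tilde T,\psi_i\rangle$ by at most $\epsilon$. The logarithm of the number of graphs and rounded arrays is at most $p(B/\epsilon+\epsilon^{-2})\log^Cs$.

For each array that occurs, the set

$$\bigl\{s^{-1/2}(\langle \tilde T,\psi_i\rangle)_i:\ \|\tilde T\|^2\le5LB^2\bigr\}$$

has Gaussian width $O(\sqrt LB)$. By Sudakov's inequality, its entropy at radius $\epsilon$ is $O(LB^2/\epsilon^2)$. Clipping does not increase distances, so adding the two counts proves the lemma. ∎

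### B.2 Proof of Lemma 6.2

Constants in this proof may depend on $\kappa$. We give one example for each term of $d_\kappa$ and use the larger one. Since $J$ is continuous in the kernel matrix, we may take limits of metrics.

**The term $1/\lambda$.** Take $n=\lfloor0.2(1-\pi\{0\})/\lambda\rfloor$ distinct inputs, and let $A=tI$ with $t\to\infty$. The limiting kernel matrix is at least $(1-\pi\{0\})I$. Thus $J^*\le\lambda n/(1-\pi\{0\})\le0.2$.

**The term $p/\sqrt\lambda$ for the Gaussian profile.** Let $N=\lfloor1/(4\sqrt\lambda)\rfloor$. Take the $N(p-1)$ inputs $(a,e_b)$, with $a\in[N]$ and $b\in[p-1]$. Arrange their labels in a sign matrix $Y$, and let

$$A=\operatorname{diag}(t,\,Y/\sqrt N),\qquad t\to\infty.$$

The kernel matrix splits into $N$ blocks, one for each $a$. Each block is the Gaussian kernel matrix of the unit vectors $Ye_b/\sqrt N\in\mathbb R^N$.

The function $z\mapsto\sqrt{eN}\,z_a\,e^{-\|z\|^2/2}$ has squared norm $eN$, and its value at $Ye_b/\sqrt N$ is $Y_{ab}$. Using it in block $a$ interpolates all labels with total squared norm $eN^2$. Hence $J^*\le\lambda eN^2<0.2$.

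**The term $\min\{p/\lambda,p^2\}$ for other profiles.** Since $\pi$ is not a point mass, $e^{-t/2}$ and $te^{-t/2}$ are linearly independent in $L^2(\pi)$. Choose $g\in L^2(\pi)$ such that

$$h(\rho)=\int g(t)e^{-t\rho/2}\,d\pi(t)\qquad\text{satisfies}\qquad h(1)=0,\quad h'(1)=1 .$$

Let $\gamma=\sqrt{10\lambda}\,\|g\|_{L^2(\pi)}$. For every $A$, the function $h(\|Ax\|^2)$ mixes unit-norm Gaussian functions with coefficients $g(t)$, so its RKHS norm is at most $\|g\|_{L^2(\pi)}$. Therefore $f(x)=h(\|Ax\|^2)/\gamma$ satisfies $\lambda\|f\|_k^2\le0.1$. For small $\lambda$ there are $\rho_\pm=1\pm\gamma+O(\gamma^2)$ with $h(\rho_\pm)=\pm\gamma$.

Let $\Delta=\min\{\lfloor p/2\rfloor,\lfloor c/\gamma^2\rfloor\}$, and form $\lfloor p/(2\Delta)\rfloor$ disjoint groups of $2\Delta$ coordinates. In each group take the inputs $x_{ab}=(e_a,e_b)/\sqrt2$, with $a,b\in[\Delta]$. There are at least $p\Delta/4$ inputs in total.

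For a group with label matrix $Y$, put $X_{ab}=\rho_{Y_{ab}}-1$. A random sign matrix satisfies $\mathbb E\|Y\|_{\rm op}\le C\sqrt\Delta$ [20]. For small $c$, it follows that

$$\mathbb E\|X\|_{\rm op}\le C\gamma\sqrt\Delta+C\gamma^2\Delta\le0.1 .$$

Choose $A^\top A$ block diagonal over the groups. If $\|X\|_{\rm op}\le1$, use the positive semidefinite block

$$\begin{pmatrix}I&X\\X^\top&I\end{pmatrix}.$$

Then $\|Ax_{ab}\|^2=1+X_{ab}$, so $f(x_{ab})=Y_{ab}$ throughout the group. Otherwise use the identity block, which gives $f=0$ on the group.

The second case has probability at most $0.1$. The expected squared loss is therefore at most $0.1$, and $\mathbb EJ^*\le0.2$. ∎
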